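\documentclass[review]{elsarticle}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Generic periodic turnpikes without compactness: a dimension-free period bound for exactly controllable semilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal control problems for time-periodic semilinear systems in Hilbert spaces. The nonlinearity has bounded first and second derivatives, the linearized systems are uniformly exactly controllable, and the running cost is the control energy plus a coercive state cost with bounded Hessian. No compactness, smallness or convexity in the state is assumed. We prove that a periodic perturbation of the state cost, of size $\varepsilon$ in $C^2$, suffices to make the optimal long-run regime a single periodic orbit. Its period is at most $C\varepsilon^{-3}$ times that of the data, with $C$ independent of the dimension, and a period of order $\varepsilon^{-1}$ can be necessary. We deduce that a global exponential periodic turnpike property holds for an open and dense set of state costs, up to a bounded number of changes of phase. A bound $C\varepsilon^{-3}$ also holds for time-periodic Tonelli Lagrangians on closed manifolds whose time derivative is controlled by the energy.
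\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

An optimal control problem has the turnpike property when its optimal trajectories over a long horizon stay, most of the time, near a regime that depends neither on the horizon nor on the initial state. This regime is often a steady state (see, e.g., \cite{PZ,TZ}). For periodic data one expects a periodic orbit, as in Samuelson's theorem \cite{Sam} and in the dissipativity approach of \cite{ZGD}.

In Hilbert spaces, the exponential periodic turnpike property was proved in \cite{TZZ18} for linear quadratic problems with a periodic target. Tr\'elat, Zeng and Zhang \cite{TZZ24} extended it to periodic coefficients. They left the nonlinear infinite-dimensional case open, and named the lack of compactness as the obstacle \cite[Section 5.1]{TZZ24}. In \cite{TZZ26} they treated the viscous Burgers equation with a small periodic target. Without smallness a nonlinear problem need not be convex. Its best regime may then have a period much longer than that of the data, or no period at all. One is led to ask whether a periodic turnpike is typical, and how long its period has to be.

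For Lagrangians on a compact manifold, the first question is Ma\~n\'e's conjecture \cite{Mane}. After the partial results of \cite{FR}, its $C^2$ form was proved on surfaces in \cite{CFR,Con24}, and recently in every dimension, including the time-periodic case, in \cite{Aubry}. As in ergodic optimization \cite{YH,Con16}, one selects a closed orbit and adds a small potential that vanishes on it. In \cite{Con24,Aubry} the orbit is selected near the Aubry set, with arbitrarily small total action. Such orbits come from recurrence, and hence from compactness. In infinite dimension they need not exist (see Proposition~\ref{lower}).

The present paper answers both questions for semilinear systems whose linearizations are uniformly exactly controllable, under the regularity and coercivity assumptions of Section~\ref{formulation}. Every state cost is within $C^2$ distance $\varepsilon$ of one whose optimal regime is a periodic orbit of period at most $C\varepsilon^{-3}$. The constant depends only on bounds for the data. It follows that the exponential periodic turnpike property, with boundedly many changes of phase, holds on an open dense set of costs. This applies to the sine-Gordon equation with a localized control and periodic targets of any size. We know of no earlier period bound of this kind even in finite dimension, and we also prove one for time-periodic Tonelli Lagrangians.

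The proof replaces recurrence by a choice of scale. We take the best loop of period at most about $\varepsilon^{-2}$, and we confine trajectories to a tube around it whose width is tuned to the suboptimality of that loop. If the tuned width is zero, the loop is already optimal. Otherwise the pigeonhole principle, applied to the finitely many branches of the tube, gives a much better loop of controlled period. A comparison of periods then singles out a loop that can be made optimal (Proposition~\ref{lock}). In this last step, averaging and semiconcavity bound an error by a small multiple of the squared distance to the loop. The closing principle of \cite{Aubry} is an estimate of the same type. Here it is obtained from inequalities between the optimal costs of finitely many periods, with no smallness of the action.

Section~\ref{main} contains the statements and examples. Section~\ref{aux} gathers the auxiliary results, Section~\ref{proofs} proves the theorems, and Section~\ref{comments} lists what remains open.

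\section{Main results}\label{main}

\subsection{Formulation of the optimal control problem}\label{formulation}

Let $H$ and $U$ be real Hilbert spaces. We normalize the period of the data to $1$ and consider
\begin{equation}\label{system}
\dot y(t)=A(t)y(t)+F(t,y(t))+B(t)u(t).
\end{equation}
Here $A(\cdot)$ generates a strongly continuous evolution operator with $U_A(t+1,s+1)=U_A(t,s)$, and $B:\R\to L(U,H)$ is strongly continuous and $1$-periodic. A \emph{trajectory} is a mild solution $y$ together with its control $u\in L^2_{\rm loc}$. We usually denote it by $y$ alone. We make two assumptions.
\begin{itemize}
\item[(H1)] The map $F:\R\times H\to H$ is $1$-periodic in $t$ and twice Fr\'echet differentiable in $y$. The maps $F,F_y,F_{yy}$ are continuous, and $F_y,F_{yy}$ are bounded.
\item[(H2)] There are an integer $k\ge1$ and $K>0$ with the following property. For every $a\in\R$, every piecewise continuous $y:[a,a+k]\to H$ and all $e_0,e_1\in H$, the system
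\[
\dot e=\big(A(t)+F_y(t,y(t))\big)e+B(t)v
\]
can be steered from $e(a)=e_0$ to $e(a+k)=e_1$ with $\|v\|_{L^2}\le K(\|e_0\|+\|e_1\|)$.
\end{itemize}

Let $\cC$ be the space of functions $\ell:\R\times H\to\R$ that are $1$-periodic in $t$ and twice Fr\'echet differentiable in $y$, with $\ell,\ell_y,\ell_{yy}$ continuous and
\[
\|\ell\|_{\cC}=\sup_t|\ell(t,0)|+\sup_t\|\ell_y(t,0)\|+\sup_{t,y}\|\ell_{yy}(t,y)\|<\infty .
\]
Thus $|\ell(t,y)|\le\|\ell\|_\cC(1+\|y\|^2)$. The admissible state costs form the open set $\cC_+$ of those $\ell\in\cC$ such that, for some $\gamma\ge1$,
\begin{equation}\label{coercive}
\|\ell\|_\cC\le\gamma,\qquad \ell(t,y)\ge\gamma^{-1}\|y\|^2-\gamma .
\end{equation}
This set contains $\frac12\|y-y_d(t)\|^2$ for every continuous $1$-periodic target $y_d$. We put
\[
J_\ell(y;a,b)=\int_a^b\Big(\ell(t,y(t))+\frac12\|u(t)\|^2\Big)dt,
\]
and we consider, for $T>0$ and $y_0\in H$, the problem
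\[
(OCP)^T:\qquad \inf\big\{J_\ell(y;0,T)\ :\ y\text{ is a trajectory},\ y(0)=y_0\big\}.
\]
Our assumptions do not ensure that the infimum is attained. We therefore work with \emph{$\delta$-optimal} trajectories, whose cost exceeds it by at most $\delta\ge0$.

A constant is \emph{structural} if it depends only on $k$, $K$, $\gamma$ and on upper bounds for $\|U_A(t,s)\|$ ($0\le t-s\le1$), $\|B(t)\|$, $\|F(t,0)\|$, $\|F_y\|$ and $\|F_{yy}\|$. In particular, it does not depend on the dimension of $H$.

\subsection{The periodic turnpike theorems}

A \emph{loop of period $P$}, where $P\ge1$ is an integer, is a $P$-periodic trajectory on $\R$. Its cost is $J_\ell(y)=J_\ell(y;0,P)$ and its \emph{mean} is $J_\ell(y)/P$. We set
\[
m_\ell(P)=\inf\{J_\ell(y): y\text{ is a loop of period }P\},\qquad c(\ell)=\inf_{P\ge1}\frac{m_\ell(P)}{P}.
\]
A loop $x$ of period $p$ is \emph{simple} if $x(t),\dots,x(t+p-1)$ are distinct for every $t$. Its integer shifts are again loops, and we write
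\[
d_x(t,z)=\min_{j\in\Z}\|z-x(t+j)\|.
\]

\begin{definition}\label{regime}
A simple loop $x$ of period $p$ is a \emph{strict periodic regime} for $\ell$, with constant $\eta\in(0,1]$, if every loop $y$, of any period $P$, satisfies
\begin{equation}\label{strict}
J_\ell(y)\ge\frac Pp J_\ell(x)+\eta\int_0^P d_x(t,y(t))^2\,dt .
\end{equation}
\end{definition}

This is a cyclic form of strict dissipativity. It implies that $x$ has mean $c(\ell)$, and that every loop with this mean is a shift of $x$.

\begin{theorem}\label{thm1}
Assume (H1) and (H2), and let $\ell\in\cC_+$. There is a structural constant $C$ with the following property. For every $\varepsilon\in(0,1]$ there is $V\in\cC$, with $V\ge0$ and $\|V\|_\cC\le\varepsilon$, such that $\ell+V$ has a strict periodic regime whose period $p$ and constant $\eta$ satisfy
\[
p\le C\varepsilon^{-3},\qquad \eta\ge\varepsilon/C .
\]
\end{theorem}

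\begin{theorem}\label{thm2}
Assume (H1) and (H2). The costs that have a strict periodic regime form an open and dense subset of $\cC_+$.

Let $\ell$ be such a cost, with regime $(x,u_x)$ of period $p$ and constant $\eta$, and let $R>0$. There are $C_*>0$ and $\nu=\eta/C$, with $C$ structural, such that the following holds for all $T>0$, $\|y_0\|\le R$ and $\delta\in[0,1]$. For every $\delta$-optimal trajectory $(y,u)$ of $(OCP)^T$ there is a set $E$, with $\{0,T\}\subset E\subset[0,T]$ and at most $C_*$ points, and for each component $I$ of $[0,T]\setminus E$ there is an integer $j$, such that
\begin{equation}\label{turnpike}
\|y(t)-x(t+j)\|^2+\int_{I\cap[t-1,t]}\|u(s)-u_x(s+j)\|^2ds\le C_*\big(e^{-\nu\dist(t,E)}+\delta\big)
\end{equation}
for every $t\in I$. If $p=1$, one can take $E=\{0,T\}$.
\end{theorem}

\begin{remark}
The interior points of $E$ allow the trajectory to pass from one shift of $x$ to another. For the cost $\ell+V$ of Theorem~\ref{thm1}, the rate $\nu$ is at least $\varepsilon/C$. The constant $C_*$ is not claimed to be structural.
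\end{remark}

The proof of Theorem~\ref{thm1} also works in the setting of \cite{Mather}. Let $X\subset\R^n$ be a closed connected smooth manifold. Let $L$ be a smooth function on $(\R/\Z)\times TX$, superlinear and with positive definite Hessian on each fiber. We assume that
\begin{equation}\label{complete}
|\partial_tL|\le C_L\big(1+|\partial_vL\cdot v-L|\big)
\end{equation}
for some $C_L>0$. Trajectories are now absolutely continuous curves in $X$, and their cost is the action.

\begin{theorem}\label{thm3}
For such an $L$ there is $C>0$ with the following property. For every $\varepsilon\in(0,1]$ there is $V\in C^2((\R/\Z)\times X)$, with $\|V\|_{C^2}\le\varepsilon$, such that $L+V$ has a strict periodic regime of period at most $C\varepsilon^{-3}$. In particular, the Mather set of $L+V$ is this periodic orbit.
\end{theorem}

The density of potentials with a periodic Aubry set is due to \cite{Aubry}. What Theorem~\ref{thm3} adds is the bound on the period, whose exponent does not depend on $\dim X$.

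\subsection{Examples}

\subsubsection{Periodic sine-Gordon equation}
Let $\Omega\subset\R^n$, $n\le3$, be a bounded smooth domain with outer normal $\mathbf n$, and let $\xi_0\notin\overline\Omega$. Let $\omega$ be the intersection of $\Omega$ with a neighborhood of $\{\xi\in\partial\Omega:(\xi-\xi_0)\cdot\mathbf n(\xi)\ge0\}$. Consider
\[
\partial_{tt}w-\Delta w+a(t,\xi)\sin w=\chi_\omega u\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,
\]
where $a\in C(\R\times\overline\Omega)$ is $1$-periodic in time. Take $H=H^1_0(\Omega)\times L^2(\Omega)$ and $U=L^2(\Omega)$. Then (H1) follows from $H_0^1(\Omega)\subset L^6(\Omega)$. For $k$ large, the Dirichlet solutions of $\partial_{tt}\varphi-\Delta\varphi+q(t,\xi)\varphi=0$ satisfy
\[
\|(\varphi,\partial_t\varphi)(0)\|_{L^2\times H^{-1}}\le C\|\varphi\|_{L^2((0,k)\times\omega)},
\]
uniformly for $q$ in bounded subsets of $L^\infty$ (see \cite{DZZ}). By duality this gives (H2). Hence Theorems~\ref{thm1} and~\ref{thm2} apply, whatever the sizes of $a$, of the target and of the initial state. The control time $k$ may be much longer than the period.

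\subsubsection{A problem without recurrence}
Let $H=U=\ell^2(\Z)$, with canonical basis $(\mathbf e_j)$, and let $F=0$ and $B=I$. Let $A$ be the bounded skew-adjoint operator with Fourier symbol $i\xi$, $|\xi|<\pi$, so that $e^A\mathbf e_j=\mathbf e_{j+1}$. Then (H1) and (H2) hold with $k=1$. Take a smooth $\psi:\R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1/4,\infty)$, and set
\[
\ell(t,y)=(1+\|y\|^2)\Big(1-\sum_{j\in\Z}\psi\big(\|y-e^{tA}\mathbf e_j\|^2\big)\Big).
\]
The terms of the sum have separated supports. Hence $\ell\in\cC_+$, $\ell\ge0$ and $1+\|y\|^2\le\ell+4$.

\begin{proposition}\label{lower}
In this example $c(\ell)=0$, while every loop costs at least $1/200$. If $\|V\|_\cC\le\varepsilon\le1/2$ and a loop of period $p$ has mean $c(\ell+V)$ for $\ell+V$, then $p\ge1/(2400\,\varepsilon)$.
\end{proposition}

\begin{proof}
Follow $e^{tA}\mathbf e_0$ for a long time, then return to $\mathbf e_0$ at bounded cost. This gives $c(\ell)=0$ and $c(\ell+V)\le2\varepsilon$.

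For a loop $y$ of period $P$, put $z(t)=e^{-tA}y(t)$. Then $\|\dot z\|=\|u\|$ and $z(P)=e^{-PA}z(0)$. The balls of radius $3/5$ around the $\mathbf e_j$ are disjoint, and $e^{-PA}$ moves each of them to another one. So $z(t_0)$ lies outside all of them for some $t_0$. On $[t_0,t_0+1]$, either $\ell\ge1$ throughout or $\int\|u\|\ge1/10$. In both cases $J_\ell(y)\ge1/200$.

Finally $|V|\le\varepsilon(\ell+4)$, so an optimal loop of period $p$ satisfies $(1-\varepsilon)/(200p)-4\varepsilon\le2\varepsilon$.
\end{proof}

Thus a perturbation is really needed in Theorem~\ref{thm1}, and the exponent $3$ cannot be lowered below $1$.

\section{Auxiliary results}\label{aux}

In this section (H1) and (H2) hold and $\ell\in\cC_+$. The letters $C,C_0,C_1,\dots$ denote structural constants. We drop the index $\ell$ when no confusion can arise.

\subsection{Variations of trajectories}

\begin{lemma}\label{var}
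Let $(y,u)$ be a trajectory on $I$, where $I$ and the linear map $\Psi$ are as in one of the following cases:
\begin{itemize}
\item[(i)] $I=[a,b]$ with $k\le b-a\le2k$, and $\Psi y=y(b)$;
\item[(ii)] $I=[a-k,a+k]$, and $\Psi y=(y(a),y(a+k))$;
\item[(iii)] $I=[a-k,a+q+k]$ with $q\in\{1,\dots,2k\}$, and $\Psi y=(y(a+q)-y(a),\,y(a+q+k))$.
\end{itemize}
For every $\zeta$ there are trajectories $(y^\pm,u^\pm)$ on $I$, with the same initial state as $y$, such that $\Psi y^\pm=\Psi y\pm\zeta$ and
\begin{gather}
\|u^\pm-u\|_{L^2}+\|y^\pm-y\|_{L^\infty}\le C\|\zeta\|,\label{var1}\\
J(y^+;I)+J(y^-;I)\le2J(y;I)+C\big(1+\|u\|_{L^2}+\|y\|_{L^\infty}\big)\|\zeta\|^2.\label{var2}
\end{gather}
\end{lemma}

\begin{proof}
Let $y_v$ be the trajectory with control $u+v$ and the same initial state as $y$. By (H1) and Gronwall's lemma, the map $v\mapsto y_v\in C(I;H)$ has first and second derivatives bounded by $C$.

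We claim that the derivative of $\Phi(v)=\Psi y_v-\Psi y$ has, at every $v$, a right inverse of norm at most $C$. In cases (i) and (ii) this follows from (H2). In case (iii), write the linearized dynamics on $[a,a+q]$, with control $h$, as $e(a+q)=\mathcal Ee(a)+\mathcal Bh$. Extend $y_v|_{[a,a+q)}$ with period $q$ and apply (H2). Every $z\in H$ can then be written $z=\sum_{i<k}\mathcal E^i\mathcal Bh_i$ with $\|h_i\|_{L^2}\le C\|z\|$. Hence
\[
z=(\mathcal E-I)\sum_{i<k}\sum_{l<i}\mathcal E^l\mathcal Bh_i+\mathcal B\sum_{i<k}h_i .
\]
So we can achieve $e(a+q)-e(a)=z$ with $e(a)$ and $h$ bounded by $C\|z\|$. Using (H2) on the two outer intervals proves the claim.

Let $\mathcal R$ be such a right inverse at $v=0$. There is a structural $r_0>0$ such that, for $\|\zeta\|\le r_0$, the map $\xi\mapsto\pm\zeta+\xi-\Phi(\mathcal R\xi)$ is a contraction of the ball of radius $2\|\zeta\|$. This gives $u^\pm-u=\pm\mathcal R\zeta+O(\|\zeta\|^2)$. Therefore \eqref{var1} holds, and
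\begin{equation}\label{var3}
\|u^++u^--2u\|_{L^2}+\|y^++y^--2y\|_{L^\infty}\le C\|\zeta\|^2 .
\end{equation}
If $\|\zeta\|>r_0$, we divide $\zeta$ into $\lceil\|\zeta\|/r_0\rceil$ equal parts and repeat the construction. This gives \eqref{var1}, which now implies \eqref{var3}. Finally, \eqref{var2} follows from \eqref{var1}, \eqref{var3} and Taylor's formula.
\end{proof}

We record two consequences. Case (iii) with $q=1$, applied to the uncontrolled trajectory starting from $0$, gives a loop of period $1$ and bounded cost. Hence
\begin{equation}\label{linear}
|m(P)|\le CP .
\end{equation}
By case (i), passing through $0$ at intermediate times, any $z,z'\in H$ can be joined over any interval $[a,b]$ with $b-a\ge k$ at a cost at most
\begin{equation}\label{join}
C\big(b-a+\|z\|^2+\|z'\|^2\big).
\end{equation}

\begin{lemma}\label{bound}
If $y$ is a loop of period $P$ with $J(y)\le m(P)+1$, then $\|y(t)\|+\|u\|_{L^2(t,t+1)}\le C$ for every $t$. The same bound holds on $[0,T]$ for the $1$-optimal trajectories of $(OCP)^T$, with a constant that also depends on a bound for $\|y_0\|$.
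\end{lemma}

\begin{proof}
Put $\mu(I)=\int_I(\|y\|^2+\|u\|^2)$. By Gronwall's lemma it suffices to bound $\mu$ on intervals of a fixed length $n\ge k$. If $P\le3n$, we use \eqref{linear} and \eqref{coercive}.

Otherwise, let $I$ maximize $\mu$ among intervals of length $n$. In the two adjacent intervals of length $n$, choose $a$ and $b$ with $\|y(a)\|^2,\|y(b)\|^2\le\mu(I)/n$. Comparison with \eqref{join} on $[a,b]$ gives $\mu(I)\le C(n+\mu(I)/n)$. It remains to take $n\ge2C$.

For $(OCP)^T$ the argument is the same, with $a=0$ or $b=T$ when an adjacent interval does not fit in $[0,T]$. When $b=T$, the final state is free and we may take $z'=0$ in \eqref{join}.
\end{proof}

\begin{lemma}\label{adjoint}
Let $(x,u_x)$ be a loop of period $p\ge k$ with $J(x)=m(p)$. There is a $p$-periodic $\lambda:\R\to H$ such that every trajectory $(y,u)$ on any interval $[a,b]$ satisfies
\[
\Big|J(y;a,b)-J(x;a,b)+\big[\langle\lambda,y-x\rangle\big]_a^b-\frac12\int_a^b\|u-u_x\|^2\Big|\le C\int_a^b\|y-x\|^2 .
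\]
\end{lemma}

\begin{proof}
By (H2), the map $(y(0),u)\mapsto y(p)-y(0)$ is a submersion. The multiplier rule gives a periodic mild solution of $\dot\lambda=-(A+F_y(t,x))^*\lambda-\ell_y(t,x)$ with $u_x=-B^*\lambda$. If $\dot e=(A+F_y(t,x))e+Bv+f$, then
\[
\big[\langle\lambda,e\rangle\big]_a^b=\int_a^b\big(\langle\lambda,f\rangle-\langle\ell_y(t,x),e\rangle-\langle u_x,v\rangle\big)\,dt .
\]
Take first $f=0$, $b=a+k$ and $e(a)=0$. By (H2) and Lemma~\ref{bound} we get $\|\lambda(t)\|\le C$ for all $t$. Take then $e=y-x$ and $v=u-u_x$, for which $\|f\|\le C\|e\|^2$, and expand the cost.
\end{proof}

\subsection{Perturbations of the cost}

We first recover minimizers, by an iteration in the spirit of the smooth variational principle of \cite{BP}.

\begin{lemma}\label{compact}
Let $(y_n,u_n)$ be loops of period $P$ with bounded costs. Assume that for every $\delta>0$ there is a finite-dimensional subspace $Z\subset H$ with $\limsup_n\int_0^P\dist(y_n,Z)^2\le\delta$. Then, along a subsequence, $y_n\to y$ strongly and $u_n\rightharpoonup u$ weakly in $L^2(0,P)$, where $(y,u)$ is a loop. In particular $J(y)\le\liminf J(y_n)$, for any state cost in $\cC$.
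\end{lemma}

\begin{proof}
The $u_n$ are bounded in $L^2$ and the $y_n$ are bounded in $L^\infty$. Extract weak limits of $y_n(0)$, $u_n$ and $F(\cdot,y_n)$. By Duhamel's formula, $y_n(t)\rightharpoonup y(t)$ for every $t$. Hence the projections of $y_n$ on finite-dimensional subspaces converge in $L^2$, and the assumption gives $y_n\to y$ in $L^2$. The weak limit of $F(\cdot,y_n)$ is therefore $F(\cdot,y)$.
\end{proof}

\begin{lemma}\label{attain}
Let $\mathcal P$ be a finite set of periods and let $\delta\in(0,1]$. There is $V\in\cC$, with $V\ge0$ and $\|V\|_\cC\le\delta$, such that the mean for $\ell+V$ attains its minimum over the loops with period in $\mathcal P$.
\end{lemma}

\begin{proof}
Put $\ell_0=\ell$ and $\delta_i=2^{-i-1}\delta$. We define $\ell_i$ by induction, and we denote by $\mu_i$ the infimum of the mean for $\ell_i$ over these loops. Choose such a loop $y_i$ with $\ell_{i-1}$-mean at most $\mu_{i-1}+4^{-i}$. Its range is compact, so $\sup_t\dist(y_i(t),Z_i)^2\le4^{-i}$ for some finite-dimensional subspace $Z_i$. Set $\ell_i=\ell_{i-1}+\delta_i\dist(\cdot,Z_i)^2$.

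Then $\mu_{i-1}\le\mu_i\le\mu_{i-1}+2\cdot4^{-i}$. For $n>i$, the $\ell_i$-mean of $y_n$ is at most $\mu_{n-1}+4^{-n}\le\mu_{i-1}+3\cdot4^{-i}$. Hence the time average of $\dist(y_n,Z_i)^2$ is at most $3\cdot4^{-i}/\delta_i$, which tends to $0$ as $i\to\infty$.

Lemma~\ref{compact}, applied to a subsequence of constant period, gives a loop whose $\ell_i$-mean is at most $\lim\mu_n$ for every $i$. This loop is a minimizer for $V=\sum_{i\ge1}\delta_i\dist(\cdot,Z_i)^2$.
\end{proof}

The next lemma uses a sup-convolution, as in \cite{LL}. Its constants depend neither on the period nor on the dimension.

\begin{lemma}\label{rho}
For every simple loop $x$ there is $\rho_x\in\cC$ such that
\[
d_x^2\le\rho_x\le4d_x^2,\qquad\|(\rho_x)_{yy}\|\le8,\qquad\|(\rho_x)_y\|^2\le16\rho_x .
\]
\end{lemma}

\begin{proof}
Let $p$ be the period. Put $x_i=x(t+i)$, $f_i(y)=\|y-x_i\|^2$ and $f=(\sum_{i=1}^pf_i^{-p})^{-1/p}$. Then $d_x^2/2\le f\le d_x^2$. Near $x_i$ we have $f=f_i(1+f_i^p\sum_{l\ne i}f_l^{-p})^{-1/p}$. So $f$ is smooth in $(y,x_1,\dots,x_p)$ as long as the $x_i$ are distinct.

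As a function of $(f_1,\dots,f_p)$, $f$ is concave, and its partial derivatives $(f/f_i)^{p+1}$ have sum at most $1$. Hence $f_{yy}\le2I$. It follows that
\[
\tilde f(y)=\max_{z\in H}\big(f(z)-2\|z-y\|^2\big)
\]
has a unique maximizer $z$, which is smooth in $(y,x_1,\dots,x_p)$ by the implicit function theorem. We have $\tilde f_y=4(z-y)$ and $0\le z_y=4(4I-f_{yy})^{-1}\le2I$. Thus $\|\tilde f_{yy}\|\le4$. Moreover $\tilde f\ge f$, and $\tilde f\le2f_i$ for each $i$ because $f\le f_i$.

We take $\rho_x=2\tilde f$, which is $1$-periodic in $t$ by symmetry. The gradient bound holds for any nonnegative function whose Hessian is bounded by $8$.
\end{proof}

\subsection{The locking estimate}\label{locksec}

Let $x$ be a loop of period $p\ge2k$ with $J(x)=m(p)$. By \eqref{linear}, we may subtract a bounded constant from $\ell$ so that $J(x)=0$. There is then a $p$-periodic function $w$ with $J(x;\tau,\tau')=w(\tau')-w(\tau)$.

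For $\tau\in\R$ and $z\in H$, Lemma~\ref{var}(ii) gives trajectories $x^\pm$ on $[\tau-k,\tau+k]$ that agree with $x$ at both ends, with $x^+(\tau)=z$. We call $x^+$ the \emph{detour through $(\tau,z)$}, and we choose it $p$-periodically in $\tau$. Let $\alpha(\tau,z)$ and $\beta(\tau,z)$ be its cost minus that of $x$, on the first and on the second half of the interval. Since $x$ is optimal, $x^-$ costs at least as much as $x$. So \eqref{var2} and Lemma~\ref{bound} give
\begin{equation}\label{detour}
\alpha(\tau,z)+\beta(\tau,z)\le C_0\|z-x(\tau)\|^2 .
\end{equation}

Given a trajectory $y$, put $d(t)=d_x(t,y(t))$, and choose $j(t)\in\Z/p\Z$ with $d(t)=\|y(t)-x(t+j(t))\|$. We define
\[
W(t)=w(t+j(t))+\alpha(t+j(t),y(t)),\qquad g(a,b)=J(y;a,b)-W(b)+W(a).
\]
The function $g$ is additive over adjacent intervals.

\begin{lemma}\label{piece}
Let $a<b$, and let $P\ge b-a+2k$ be an integer with $P\equiv j(a)-j(b)\pmod p$. There is a loop $\hat y$ of period $P$, equal to $y$ on $[a,b]$, such that
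\begin{equation}\label{pieceineq}
m(P)\le J(\hat y)\le g(a,b)+C_0d(b)^2 .
\end{equation}
\end{lemma}

\begin{proof}
On $[a-k,a]$, follow the first half of the detour through $(a+j(a),y(a))$, shifted in time. Follow $y$ on $[a,b]$, and then the second half of the detour through $(b+j(b),y(b))$. Finally follow $x(\cdot+j(b))$ on $[b+k,a-k+P]$. The congruence shows that this trajectory closes up. Its cost is $g(a,b)+(\alpha+\beta)(b+j(b),y(b))$, and we apply \eqref{detour}.
\end{proof}

\begin{proposition}\label{lock}
Let $N\ge2k$ be an integer, and let $x$ be a loop of period $p\ge2k$ with $J(x)=m(p)$. Put
\[
D(P)=m(P)-\frac Pp\,m(p),\qquad \omega(P)=\min(16NP,\ p-P).
\]
Assume one of the following conditions:
\begin{itemize}
\item[(a)] $D(P)\ge0$ for all $P\le p+2N$;
\item[(b)] $p\ge34N^2$, and there is $s>0$ such that
\[
D(P)\ge s\,\omega(P)\ \text{ for }1\le P\le p,\qquad D(P)\ge-4s(P-p)\ \text{ for }p<P\le2p .
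\]
\end{itemize}
Then every loop $y$, of any period $P$, satisfies
\begin{equation}\label{lockineq}
J(y)\ge\frac PpJ(x)-\frac{C_1}{N}\int_0^Pd_x(t,y(t))^2\,dt .
\end{equation}
\end{proposition}

\begin{proof}
We normalize as above, so that $D=m$. It suffices to prove that, for every $a$,
\begin{equation}\label{block}
g(a,a+N)\ge-C_0d(a+N)^2-\frac CN\sum_{i=0}^Nd(a+i)^2 .
\end{equation}
Indeed, by running through $y$ several times we may assume that $Np$ divides $P$, and we choose $j$ to be $P$-periodic. Summing \eqref{block} over $P/N$ consecutive blocks gives $J(y)$ on the left. Averaging the right side over $a\in[0,N]$ then gives \eqref{lockineq}.

In case (a), \eqref{block} follows from \eqref{pieceineq}, with a period chosen in $[N+2k,N+2k+p)$. From now on we assume (b). The \emph{lag} of an interval $[a,b]$ is the integer $q\in\{1,\dots,p\}$ congruent to $j(a)-j(b)$. Since $p\ge34N^2$, we have $\omega(q)=16Nq$ for $q\le2N$.

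\textbf{Step 1.} We show that a unit interval with lag $q$ satisfies
\begin{equation}\label{step}
g(a,a+1)\ge\frac s4\,\omega(q)-C\big(d(a)^2+d(a+1)^2\big).
\end{equation}
For $q>2k$ this follows from \eqref{pieceineq} with $P=q$.

Let $q\le2k$. Then $4sq\le s\omega(q)\le m(q)\le C$. Let $\hat y$ be the loop of period $p+q$ given by Lemma~\ref{piece}. By (b) and \eqref{pieceineq}, $g(a,a+1)\ge-4sq-C_0d(a+1)^2$. This implies \eqref{step} when $d(a)+d(a+1)\ge1$, so we assume $d(a)+d(a+1)<1$.

The two values of $w$ that occur in $g(a,a+1)$ differ by the cost of an arc of $x$ of length $q-1$. Hence $g(a,a+1)\ge\frac12\|u\|^2_{L^2(a,a+1)}-C$, and \eqref{step} holds unless $\|u\|_{L^2(a,a+1)}\le C$. In the remaining case, $\hat y$ and its control are bounded by $C$ on $[a-k,a+q+k]$.

Since $x(a+q+j(a+1))=x(a+j(a))$, the estimate \eqref{var1} for the detours gives
\[
\|\hat y(a+q)-\hat y(a)\|\le C\big(d(a)+d(a+1)\big).
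\]
Lemma~\ref{var}(iii) provides loops $\hat y^\pm$ of period $p+q$, with $\hat y^+(a+q)=\hat y^+(a)$ and
\[
J(\hat y^+)+J(\hat y^-)\le2J(\hat y)+C\big(d(a)^2+d(a+1)^2\big).
\]
The loop $\hat y^+$ splits into two loops of periods $q$ and $p$, so $J(\hat y^+)\ge16Nsq$. Also $J(\hat y^-)\ge-4sq$. Together with \eqref{pieceineq}, this proves \eqref{step}.

\textbf{Step 2.} Let now $q$ be the lag of $[a,a+N]$. If $q\ge N+2k$, then \eqref{block} follows from \eqref{pieceineq} with $P=q$. Otherwise $q<2N$, and \eqref{pieceineq} with $P=p+q$ gives
\begin{equation}\label{loss}
g(a,a+N)\ge-4sq-C_0d(a+N)^2 .
\end{equation}
The function $\omega$ is subadditive on $\Z/p\Z$. Indeed, $\omega(q)$ is the least price of going from $0$ to $q$ by steps $+1$ of price $16N$ and steps $-1$ of price $1$. The lags of the $N$ unit intervals add up to $q$ modulo $p$. Summing \eqref{step} therefore gives
\begin{equation}\label{gain}
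g(a,a+N)\ge4Nsq-C\sum_{i=0}^Nd(a+i)^2 .
\end{equation}
Adding \eqref{loss} with weight $1-1/N$ and \eqref{gain} with weight $1/N$, we obtain \eqref{block}.
\end{proof}

\section{Proofs of the theorems}\label{proofs}

\subsection{Proof of Theorem~\ref{thm1}}\label{proof1}

Let $N\ge2k$ be an integer. We construct $V\ge0$ with $\|V\|_\cC\le C/N$, and a strict periodic regime for $\ell+V$ with period at most $CN^3$ and constant $1/N$. The theorem follows by taking $N=\lceil C'/\varepsilon\rceil$ with $C'$ structural and large. All intermediate perturbations are then nonnegative and of norm at most $1$, so the constants of Section~\ref{aux} stay uniform. We set
\[
M=3C_2N,\qquad Q=(16N+1)M .
\]
Here $C_2\ge1$ is a structural integer that appears in Step~2 and does not depend on $M$ or $Q$.

\textbf{Step 1. Choice of the scale.}
By Lemma~\ref{attain}, there is $\ell_1\ge\ell$ with $\|\ell_1-\ell\|_\cC\le1/N$ for which a loop $x_0$ has the least mean $\mu_0$ among loops of period at most $Q$. Take such a loop of least period. It is simple, since otherwise it would split into two shorter loops of mean $\mu_0$. By Lemmas~\ref{bound} and~\ref{rho}, $\rho=\rho_{x_0}$ satisfies $\|\rho\|_\cC\le C$.

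Fix a smooth convex function $\chi$ on $[0,\infty)$ with $\chi=0$ on $[0,1]$ and $\chi(\sigma)=\sigma-2$ for $\sigma\ge3$. Put
\[
V_r=\frac rN\,\chi\Big(\frac\rho r\Big)\quad(r>0),\qquad V_0=\frac\rho N .
\]
We have $\|V_r\|_\cC\le C/N$, because $\|\rho_y\|^2\le16\rho$ and $\chi''(\rho/r)=0$ for $\rho\ge3r$. Moreover $-2/N\le\partial_rV_r\le0$, and
\begin{equation}\label{Vdiff}
V_r-V_{2r}=\frac{2r}N\quad\text{wherever }\rho\ge6r .
\end{equation}
Each $V_r$ is nonnegative and vanishes along $x_0$. So $\mu_0$ is still the least mean for $\ell_1+V_r$ among loops of period at most $Q$. The function
\[
\Delta(r)=\mu_0-c(\ell_1+V_r)
\]
is nonnegative, continuous and bounded on $[0,\infty)$. Let $r\ge0$ be the largest number with $\Delta(r)\ge r/(2N)$. By continuity, $\Delta(r)=r/(2N)$.

If $r=0$, then $x_0$ has mean $c(\ell_1+V_0)$. It is then a strict periodic regime for $\ell_1+2\rho/N$ with constant $1/N$, and the proof is complete. From now on $r>0$, and we write
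\[
\ell_2=\ell_1+V_r,\qquad c_2=c(\ell_2),\qquad\Delta=\Delta(r)=\frac r{2N}.
\]
The \emph{excess} of a loop $y$ of period $P$ is $J_{\ell_2}(y)-c_2P\ge0$.

\textbf{Step 2. A loop of small excess and controlled period.}
We claim that there is an integer $P_1$ such that
\begin{equation}\label{P1}
M\le P_1\le4QM,\qquad m_{\ell_2}(P_1)-c_2P_1\le(C_2-1)N\Delta .
\end{equation}
Choose a loop $y$, whose period $P$ is a multiple of $4QM$, with mean at most $c_2+\min\big(\frac r{2N},\frac r{12QM}\big)$. We may also require $J_{\ell_2}(y)\le m_{\ell_2}(P)+1$, so that Lemma~\ref{bound} applies.

By the maximality of $r$,
\[
c(\ell_1+V_{2r})>\mu_0-\frac rN=c_2-\frac r{2N}.
\]
Hence the time average of $V_r-V_{2r}$ along $y$ is at most $r/N$. Call a time $t$ \emph{good} if $\rho(t,y(t))<6r$. By \eqref{Vdiff}, the good times fill at least half of a period. So there is $t_0$ such that at least half of the $P/M$ times $t_0+iM$ are good.

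Divide these times into groups of $4Q$ consecutive ones. At least a third of the groups contain more than $Q$ good times. Their number $n$ thus satisfies $n\ge P/(12QM)$, and the excess of $y$ is at most $nr$.

At a good time of this grid, $y$ is within $\sqrt{6r}$ of one of the points $x_0(t_0+j)$, and there are at most $Q$ such points. Each of the $n$ groups therefore contains two times $a<b$ with $\|y(a)-y(b)\|^2\le24r$.

In each of these groups, apply Lemma~\ref{var}(ii) on $[b-k,b+k]$ to move $y(b)$ to $y(a)$, keeping both ends fixed. Since $M>2k$, these intervals are disjoint and contain none of the times $a$. We obtain loops $y^\pm$ of period $P$ whose excesses add up to at most $2nr+Cnr$. The excess of $y^-$ is nonnegative, so that of $y^+$ is at most $Cnr$.

Now $y^+$ splits into the $n$ loops $y^+|_{[a,b]}$ and one remaining loop, all of nonnegative excess. Hence one of the $n$ loops has excess at most $Cr=2CN\Delta$. Its period $P_1=b-a$ lies in $[M,4QM]$. This proves \eqref{P1} and fixes $C_2$.

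\textbf{Step 3. Choice of the period.}
Adding a constant to the cost changes neither $D$ nor \eqref{strict}. In this step we may therefore assume $c_2=\Delta/P_1$. With $m=m_{\ell_2}$, we then have
\[
m(P)>0\ \text{ for all }P,\qquad m(P)\ge\Delta P\ \text{ for }P\le Q,\qquad m(P_1)\le C_2N\Delta .
\]
Define
\[
\varphi(P)=\min\Big(\frac PM,\ 1-\frac P{2P_1}\Big),\qquad S=\min_{1\le P<2P_1}\frac{m(P)}{\varphi(P)}>0,
\]
and let $p$ attain this minimum. Then $m(P)\ge S\varphi(P)$ for every $P\ge1$, because $\varphi(P)\le0$ for $P\ge2P_1$.

Since $\varphi(P_1)=1/2$, we have $S\le2C_2N\Delta<M\Delta$. On the other hand, $m(P)\ge M\Delta\,\varphi(P)$ for $P\le Q$. Therefore
\[
34N^2\le Q<p<2P_1\le8QM\le CN^3 .
\]
In particular $\varphi(p)=1-p/(2P_1)$, and $m(p)/p=S\big(\frac1p-\frac1{2P_1}\big)$. Since $p/M-1\ge16N$, we get for every $P\ge1$
\begin{equation}\label{Dbound}
D(P)\ge\frac Sp\min\Big(\big(\tfrac pM-1\big)P,\ p-P\Big)\ge\frac Sp\,\omega(P).
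\end{equation}

\textbf{Step 4. Locking.}
By Lemma~\ref{attain}, there is $\ell_3\ge\ell_2$, as close to $\ell_2$ as we wish and in any case within $1/N$, for which $m_{\ell_3}(p)$ is attained by a loop $x$. By Lemma~\ref{bound}, $|m_{\ell_3}(P)-m_{\ell_2}(P)|\le CP\|\ell_3-\ell_2\|_\cC$.

Put $s=S/(2p)$. By \eqref{Dbound}, the inequalities in condition (b) of Proposition~\ref{lock} are strict for $\ell_2$ when $P\ne p$, and $D(p)=0$ for any cost. So (b) holds for $\ell_3$ if $\ell_3$ is close enough to $\ell_2$.

The loop $x$ is simple, since a self-intersection would give $D(q)+D(p-q)\le0$ for some $0<q<p$. By \eqref{lockineq} and Lemma~\ref{rho}, $x$ is a strict periodic regime with constant $1/N$ for $\ell_3+(C_1+1)\rho_x/N$. This cost differs from $\ell$ by a nonnegative function of norm at most $C/N$. \qed

\subsection{Proof of Theorem~\ref{thm2}}

Density follows from Theorem~\ref{thm1}. Let $x$ be a strict periodic regime for $\ell$, normalized by $J_\ell(x)=0$. When we use Section~\ref{aux}, we regard $x$ as a loop of period $2kp$.

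\textbf{Openness.}
The finite-dimensional analogue goes back to \cite{CI}. Here Proposition~\ref{lock}(a) reduces the question to a single period. After decreasing $\eta$, all the costs met below satisfy \eqref{coercive} with one value of $\gamma$. Let $C_1$ be the corresponding constant. Fix $N\ge2k$ with $C_1/N\le\eta/16$, and put $P=(2kp+2N)!$.

By (H1) and (H2), the loops of period $P$, identified with the pairs $(y(0),u)$, form a $C^2$ Hilbert manifold on which $J_\ell$ is $C^2$. For $y$ near $x$, put $e=y-x$ and $v=u-u_x$. By \eqref{strict} and Lemma~\ref{adjoint},
\[
J_\ell(y)\ge\eta\|e\|_{L^2}^2,\qquad J_\ell(y)\ge\tfrac12\|v\|_{L^2}^2-C\|e\|_{L^2}^2 .
\]
Also $\|e(0)\|\le C(\|e\|_{L^2}+\|v\|_{L^2})$. Hence $J_\ell$ and $J_\ell-\frac\eta2\|y-x\|^2_{L^2}$ both have a minimum at $x$ with coercive Hessian. These Hessians remain uniformly coercive on a ball $\mathcal O$ of a chart centered at $x$.

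Let $\ell'$ be close to $\ell$ in $\cC$. Then $J_{\ell'}$ has a unique local minimizer $x'$ in $\mathcal O$, and $x'\to x$ as $\ell'\to\ell$. By uniqueness $x'(\cdot+p)=x'$, so $x'$ is a simple loop of period $p$. The function $J_{\ell'}-\frac\eta2\|y-x'\|_{L^2}^2$ is convex on $\mathcal O$ and critical at $x'$. Consequently
\begin{equation}\label{open}
J_{\ell'}(y)-J_{\ell'}(x')-\frac\eta2\int_0^Pd_{x'}(t,y(t))^2dt\ge0
\end{equation}
whenever an integer shift of $y$ lies in $\mathcal O$.

On the other loops of period $P$, $J_\ell$ has a positive lower bound. Indeed, suppose $J_\ell(y_n)\to0$. Then $\int d_x(t,y_n)^2\to0$, and Lemma~\ref{compact} applies because $x$ has compact range. By \eqref{strict} and Lemma~\ref{adjoint}, the limit is a shift of $(x,u_x)$. Convergence of the costs makes the controls converge strongly, and then the states converge uniformly. So a shift of $y_n$ lies in $\mathcal O$ for some $n$.

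For $\ell'=\ell$, the left side of \eqref{open} is at least $\frac12J_\ell(y)$. On these other loops it is therefore at least a positive multiple of $1+\|y\|^2_{L^2}$. As $\ell'\to\ell$, it changes by $o(1)(1+\|y\|_{L^2}^2)$. Thus, for $\ell'$ close to $\ell$, \eqref{open} holds for all loops of period $P$.

Every loop of period at most $2kp+2N$ is a loop of period $P$. By \eqref{open}, condition (a) of Proposition~\ref{lock} holds for $x'$ and the cost $\ell'-\frac\eta8\rho_{x'}$. Then \eqref{lockineq} shows that $x'$ is a strict periodic regime for $\ell'$, with constant $\eta/16$.

\textbf{The turnpike estimate.}
Let $y$ be $\delta$-optimal, and use the notation of Section~\ref{locksec}. Below, $C_*$ may depend on $\ell$, $x$, $\eta$ and $R$. By Lemma~\ref{bound}, $y$ is bounded and so are the norms of $u$ on unit intervals.

Comparison with a trajectory that joins $x$ and follows it gives $J(y;0,T)\le C_*$. By \eqref{join}, $y$ can be closed into a loop at bounded cost. So \eqref{strict} yields
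\begin{equation}\label{integral}
\int_0^Td(t)^2dt\le C_* .
\end{equation}

Suppose $p>1$, and let $3r_*>0$ be the least distance between $x(t+i)$ and $x(t+j)$ for $t\in\R$ and $i\not\equiv j\pmod p$. Gronwall's lemma, applied to $y-x(\cdot+j(t'))$, gives
\[
d(t)\le C_*\big(d(t')+\sqrt{t-t'}\big)\quad\text{for }0\le t-t'\le1 .
\]
Hence, if $t\ge1$ and $d(t)\ge r_*$, then $\int_{t-1}^td^2\ge1/C_*$. By \eqref{integral}, the set $\{d\ge r_*\}$ is covered by at most $C_*$ unit intervals. Let $E$ consist of $0$, $T$ and the endpoints of these intervals that lie in $[0,T]$. If $p=1$, let $E=\{0,T\}$.

The estimate \eqref{turnpike} is trivial when $\dist(t,E)\le k+1$. So let $I=(a_0,b_0)$ be a component of length greater than $2k+2$. By continuity, the same shift $x(\cdot+j)$ is nearest to $y$ throughout $I$, and we take $j(t)=j$ there.

Let $[a,b]\subset\overline I$ with $b-a\ge2k$. Let $z$ be the trajectory from $y(a)$ to $y(b)$ made of the second half of a detour, an arc of $x(\cdot+j)$, and the first half of a detour. By \eqref{detour}, $J(z;a,b)\le W(b)-W(a)+C_0d(a)^2$. Since $J(y;a,b)\le J(z;a,b)+\delta$, we get $g(a,b)\le\delta+C_0d(a)^2$. Applying \eqref{strict} to the loop of Lemma~\ref{piece} gives
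\[
\eta\int_a^bd(t)^2dt\le\delta+C_0\big(d(a)^2+d(b)^2\big).
\]
Next apply Lemma~\ref{adjoint} to $y$ and to $z$, which have the same endpoints, and use \eqref{var1} for $z$. With $f=\|y-x(\cdot+j)\|^2+\|u-u_x(\cdot+j)\|^2$, we obtain
\[
\int_a^bf\le\frac C\eta\big(\delta+d(a)^2+d(b)^2\big).
\]

Put $\nu=\eta/C$ and $\phi(\sigma)=\int_{a_0+\sigma}^{b_0-\sigma}f$ for $0\le\sigma\le|I|/2-k$. Then $\phi(0)\le C_*$, and $\nu\phi\le\delta-\phi'$ almost everywhere. Hence $\phi(\sigma)\le C_*(e^{-\nu\sigma}+\delta)$. Gronwall's lemma gives $\|y(t)-x(t+j)\|^2\le C\int_{t-1}^tf$. Taking $\sigma=\dist(t,E)-k-1$ proves \eqref{turnpike}. \qed

\subsection{Proof of Theorem~\ref{thm3}}

Sections~\ref{locksec} and~\ref{proof1} use the system only through \eqref{linear} and Lemmas~\ref{var}, \ref{bound}, \ref{attain} and~\ref{rho}. In Lemma~\ref{var}, they require of $y^-$ only that it have the same endpoints as $y$. We give the substitutes, with $k=1$ and with constants that are uniform for $L+V$, $\|V\|_{C^2}\le1$.

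\emph{Minimizers.} By \eqref{complete}, the Euler--Lagrange flow of $L+V$ is complete. So minimizers with prescribed endpoints, or with prescribed period, exist and solve the Euler--Lagrange equation \cite{Mather}. Their action on a unit interval is bounded, hence so is their speed at some time of that interval. By \eqref{complete} and Gronwall's lemma, the energy is bounded on the whole interval. Thus minimizers of duration at least $1$ have bounded velocity and acceleration. This replaces Lemmas~\ref{bound} and~\ref{attain}, and \eqref{linear} is clear.

In Step~2 of Section~\ref{proof1} we take for $y$ a minimizer of period $P$. In the proof of \eqref{step} we replace $y|_{[a,a+1]}$ by a minimizer with the same endpoints, which can only decrease $g(a,a+1)$.

\emph{Variations.} Let $y$ have bounded velocity on $[\tau-1,\tau+1]$, let $z\in X$ and put $\zeta=z-y(\tau)$. For small $\zeta$, set
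\[
y^\pm(t)=\pi\big(y(t)\pm(1-|t-\tau|)\zeta\big),
\]
where $\pi$ is the nearest-point projection onto $X$. Then $y^+(\tau)=z$ and $\|y^+-y\|_{L^\infty}\le C\|\zeta\|$. The action has bounded second derivatives in $\zeta$, which gives \eqref{var2}. If $\zeta$ is not small, take for $y^+$ a broken geodesic through $z$, and $y^-=y$. In both cases $y^+$ has bounded velocity. This replaces case (ii) of Lemma~\ref{var}. With $\tau=a+q$ and $z=y(a)$, it also replaces case (iii).

\emph{Potentials.} Let $x$ be a simple minimizing loop. In the proof of Lemma~\ref{rho}, replace $f_i$ by $f_i/(1+f_i)$. Since $\dot x$ and $\ddot x$ are bounded, these functions have uniformly bounded Hessians in $Y=(t,y)\in\R^{1+n}$. So $f$ is $C^2$, its Hessian in $Y$ is bounded above independently of the period, and $\frac14\min(d_x^2,1)\le f\le d_x^2$.

For a large constant $\Lambda$, the function $\tilde f(Y)=\max_{Y'}(f(Y')-\Lambda\|Y'-Y\|^2)$ is $C^2$ with bounded Hessian, by the same computation. It satisfies $f\le\tilde f\le2d_x^2$, because $d_x$ is uniformly Lipschitz in $Y$. A fixed multiple of $\tilde f$, restricted to $X$, replaces $\rho_x$. The potentials $V_r$ are then bounded by $C/N$ in $C^2((\R/\Z)\times X)$.

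The proof of Theorem~\ref{thm1} now gives the strict periodic regime $x$. Finally, let $\mu$ be an ergodic invariant probability measure of finite action. Close long segments of a typical orbit at bounded cost, and apply \eqref{strict} and Birkhoff's theorem. The action of $\mu$ exceeds the mean of $x$ by at least $\eta\int d_x^2\,d\mu$. So the only minimizing measure is the one carried by $x$. \qed

\section{Further comments}\label{comments}

\subsection{The optimal exponent}
By Theorem~\ref{thm1} and Proposition~\ref{lower}, the best exponent in a dimension-free period bound lies between $1$ and $3$. We have not determined it. In our proof, a factor $N^2$ comes from condition (b) of Proposition~\ref{lock}, and one more factor $N$ from the spacing of the grid in the pigeonhole argument.

\subsection{Other systems and other perturbations}
Exact controllability is used to reach a given state from the reference loop. Our results therefore do not cover parabolic equations with localized controls. We have not treated unbounded control operators either. The perturbation $V$ is a general periodic state cost, and it may depend on time even if the data do not. We make no claim about perturbations of the target $y_d$ alone.

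\end{document}
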